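# Integer Optimal Lightpath Routing: Exact Conditions for Rings, Series-Parallel Networks, and Networks Without Transit Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ozdaglar and Bertsekas proved that the linear relaxation of lightpath routing, with convex piecewise linear link costs, has an integer optimal solution in a ring where two edges separate the origins from the destinations. Under full wavelength conversion, we extend this result to every outerplanar network where two nodes separate the origins from the destinations, and we prove a converse. For networks of arbitrary topology in which every node is an origin or a destination, and for all series-parallel networks, we determine exactly which placements of origins and destinations guarantee an integer optimum for all feasible traffic and all such costs. For rings, we also determine exactly which sets of origin–destination pairs give this guarantee. The only obstruction is a cyclic arrangement of three pairs, both with and without wavelength conversion.

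*Index Terms*—Integer multicommodity flow, lightpath, linear programming, outerplanar network, ring network, wavelength assignment.

## I. INTRODUCTION

A connection in a wavelength-routed optical network occupies a whole channel on each link of its route. The routing of these connections, called *lightpaths*, is therefore an integer multicommodity flow problem. Its linear relaxation is easy to solve, but may divide a lightpath among several routes. It is useful to know in advance for which networks such a division is never needed.

Ozdaglar and Bertsekas [1] proposed convex link costs with breakpoints at the integers, and observed that the relaxation then tends to have an integer optimal solution. They proved this for a ring that can be cut into two pieces, one containing the origins and the other the destinations [1, Props. 3 and 4]. They also gave a ring where the property fails, and left the analysis of other topologies open.

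The closest further work on rings is that of Wilfong and Winkler [2]. They minimize the maximum link load exactly by requiring the total clockwise flow to be an integer, uncrossing nested requests as in [3], and rounding. Becker *et al.* [4] adapted this method to unequal capacities and unsplittable demands, with an additive error. A similar side constraint appears in cyclic scheduling [5]. These results do not say when the relaxation itself is exact.

For other topologies, Truemper and Soun [6] described by forbidden subgraphs the networks whose multicommodity constraint matrix is unimodular. This covers two commodities in a series-parallel network, but makes no use of the positions of the terminals. Majthoub Almoghrabi, Skutella, and Warode [7] treated any number of commodities in series-parallel *digraphs*. These are acyclic, so they do not allow a fiber in each direction. Nagamochi and Ibaraki [8] showed that fractional feasibility implies integer feasibility on directed topologies where the cut condition is sufficient. Debgupta, Skutella, and Warode [9] recently extended this to a hierarchy of stronger conditions. These last two results give sufficient conditions, and concern feasibility rather than cost.

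In this paper, we give conditions that are necessary and sufficient. Our main result, Proposition 8, assumes full wavelength conversion. It applies to every network in which each node is an origin or a destination, and to every series-parallel network. It states that the relaxation is exact for all traffic from the origins to the destinations, and for all costs, if and only if every block of the network is of one of three kinds:

- It has at most one origin or at most one destination.
- It is series-parallel and has two origins or two destinations.
- It is series-parallel, its origins and destinations lie on one cycle, and two nodes separate the origins from the destinations.

The first kind is classical, and the second is essentially that of [6]. To our knowledge, the third kind and the completeness of the list are new. The third kind contains the rings of [1], and allows any number of origins, destinations, and cycles.

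Section II describes the model. Section III proves the positive results, including a finer characterization for rings, in terms of individual origin–destination pairs, that remains valid without wavelength conversion. Section IV proves the converse.

## II. LINEAR PROGRAMMING FORMULATION

### A. The Routing Problem

A network is a connected undirected graph $G=(V,E)$, each edge of which stands for two opposite links. A *pattern* is a set $W$ of origin–destination (OD) pairs, each consisting of two distinct nodes. Pair $w$ has integer traffic $r_w\ge0$, and $P_w$ is the set of all simple paths from its origin to its destination.

Each link $l$ has an integer capacity $c_l\ge0$ and a cost function $D_l$. This function is convex, nondecreasing, linear between consecutive integers of $[0,c_l]$, and infinite above $c_l$. With full wavelength conversion, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_l D_l(f_l)\\
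\text{subject to}\quad&f_l=\sum_{\pi\ni l}\xi_\pi\quad\text{for all links }l,\\
&\sum_{\pi\in P_w}\xi_\pi=r_w\quad\text{for all }w\in W,\\
&\xi_\pi\ge0\text{ and integer.}
\end{aligned}\tag{1}
$$

We call $\xi$ a *routing* and $f_l$ the *load* of $l$. The *relaxation* drops the integer requirement. Since costs are nondecreasing, we may construct routings from walks and then shorten the walks to paths.

A pattern is *integral* if, for all traffic, capacities, and costs, the relaxation is either infeasible or has an integer optimal solution.

A *placement* is a set $S$ of origins together with a set $T$ of destinations. The two sets may overlap, and nodes outside $S\cup T$ are *transit nodes*. The placement is integral if the pattern of all OD pairs from $S$ to $T$ is integral. A node set *separates* $S$ from $T$ if it meets every $S$–$T$ path, including the one-node paths in $S\cap T$. Reversing all links exchanges $S$ and $T$ and preserves integrality.

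In [1], all links have the same capacity. This restriction would not change our results. Each of our counterexamples has at most three lightpaths, so we may use the common capacity 3 and replace smaller capacities by steep slopes. Adding a small multiple of the load then makes every cost strictly increasing and keeps the gap between the fractional and integer optima.

### B. Minors and Blocks

A *minor* of $G$ is obtained by choosing disjoint connected node sets, called *branch sets*, as its nodes, and some of the adjacencies between them as its edges. A branch set may serve as an origin or a destination if it contains one.

Minors of an integral placement are integral. To see this, give the links inside branch sets zero cost and ample capacity. Represent each edge of the minor by one edge of $G$, and give all other links capacity zero. Routings then pass between $G$ and the minor without an increase in cost, and integer routings remain integer.

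A *block* is a maximal 2-connected subgraph or a bridge. Every node of $G$ reaches a given block at a unique first node. The origins and destinations *of the block* are the first nodes reached in this way from $S$ and from $T$. All paths of an OD pair enter and leave a block at the same nodes, so (1) decomposes over the blocks. Each block is also a minor. Hence a placement is integral if and only if it is integral in every block.

A network is *series-parallel* if it has no $K_4$ minor. A 2-connected series-parallel network can be reduced to any one of its edges by merging parallel edges and suppressing degree-two nodes other than the ends of that edge [10]. A network is *outerplanar* if it can be drawn in the plane with all nodes on the outer face. Outerplanar networks are series-parallel.

## III. INTEGER SOLUTIONS FOR SERIES-PARALLEL TOPOLOGIES

*Networks With One or Two Origins:* We begin with the known cases. For completeness, we prove the two-origin case by a planar version of the convolution argument of discrete convex analysis [11].

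**Proposition 1:** A placement with at most one origin or at most one destination is integral. In a series-parallel network, so is a placement with two origins or two destinations.

*Proof:* By symmetry, it suffices to consider origins. With one origin, the relaxation is a single-commodity minimum cost flow problem with integer breakpoints, so it has an integer optimum when feasible.

Now consider a feasible instance in a series-parallel block with two origins. Orient the edges arbitrarily, and let $z=(z_1,z_2)$ be the net flows of the two origins on an edge. The relaxation is equivalent to minimizing the sum of the edge costs

$$
D_{+}\big(\max\{0,z_1,z_2,z_1+z_2\}\big)+D_{-}\big(\max\{0,-z_1,-z_2,-z_1-z_2\}\big)
$$

subject to conservation of both flows. Here $D_+$ and $D_-$ are the costs of the two links of the edge. Integer net flows decompose into an integer routing of no greater cost.

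The lines on which $z_1$, $z_2$, or $z_1+z_2$ is an integer divide the plane into triangles. Call these triangles, their sides, and their corners *cells*. Call a nonempty bounded convex union of cells a *hexagon*. Equivalently, a hexagon is a possibly degenerate convex polygon with integer vertices and sides parallel to these lines. Hexagons are closed under negation, integer translation, nonempty intersection, and Minkowski sum.

Call a convex function *tiled* if its domain is a hexagon and it is affine on every cell of the domain. Equivalently, it is polyhedral with bounded domain, and its set of minimizers is a hexagon after any linear function is subtracted. The edge costs above are tiled, in either orientation.

Reduce the block to a single edge. Suppressing a node with supply vector $b\in\mathbb Z^2$ replaces two costs by $h_1(z)+h_2(z+b)$ and moves $b$ to a neighbor. The new cost is tiled. Merging parallel edges gives

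$$
h(z)=\min_{z'}\{h_1(z')+h_2(z-z')\}.
$$

For a linear function $\ell$, let $H_i$ be the set of minimizers of $h_i-\ell$. The minimizers of $h-\ell$ form $H_1+H_2$, so $h$ is tiled. If $z$ is an integer point of the domain of $h$, take $\ell$ to be a subgradient at $z$. Then $H_1\cap(z-H_2)$ is a hexagon, and any integer point in it is an optimal choice of $z'$.

On the last edge, conservation forces $z$ to be integer. Undoing the reductions gives an integer optimal solution. Q.E.D.

*Rings With Chords:* A 2-connected outerplanar network consists of a cycle, called the *rim*, and noncrossing *chords*. The *arc* $A_w$ of an OD pair $w$ is the set of edges on its clockwise rim path.

Three OD pairs form a *rotating triple* if the rim can be cut into three segments $X,Y,Z$ so that the pairs go from $X$ to $Y$, from $Y$ to $Z$, and from $Z$ to $X$. Excluding such triples imposes an order on the arcs. The second half of the next proof is a special case of Menger's theorem on metric spaces in which every three points are collinear [12].

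**Proposition 2:** Let $U$ be a set of OD pairs with no rotating triple, whose arcs are pairwise incomparable under inclusion. Then one of the following holds.

a) $U$ can be ordered so that, for every rim edge $e$, the set $\{w\in U: e\in A_w\}$ is a prefix or a suffix.

b) $U=\{a,b,c,d\}$ has four members, and every rim edge lies in as many of $A_a,A_b$ as of $A_c,A_d$.

*Proof:* We may assume $|U|\ge3$. Say that a rim edge *isolates* one of three arcs if it lies in that arc only, or in the other two only. We claim that, among any three of our arcs, some arc is isolated by no edge.

Suppose that all three are isolated. If each arc had an edge lying in that arc only, cutting these three edges would exhibit a rotating triple. The same would be true if, for each arc, some edge lay in the other two only. Thus there is an $i$ such that no edge lies in $A_i$ only, and a $j$ such that no edge lies in just the two arcs other than $A_j$. We have $i\ne j$, because $A_i$ is isolated. But an edge of $A_i\setminus A_j$ would be of one of these two missing kinds. Hence $A_i\subseteq A_j$, a contradiction.

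Choose $a,b\in U$ so that the symmetric difference $\Delta=A_a\triangle A_b$ is as large as possible, and let $c$ be a third member. If no edge isolated $a$ in $\{a,b,c\}$, then

$$
|A_b\triangle A_c|=|\Delta|+|A_a\triangle A_c|>|\Delta|.
$$

So $a$ is isolated, and likewise $b$. By the claim, $c$ is not isolated. Therefore the distinct sets $B_c=A_a\triangle A_c$, $c\in U$, all lie in $\Delta$, with $B_a=\emptyset$ and $B_b=\Delta$. If they form a chain, its order satisfies a).

Otherwise, let $B_c$ and $B_d$ be incomparable. Both $c$ and $d$ are isolated in $\{a,c,d\}$, so $a$ is not, and $B_c\cap B_d=\emptyset$. The triple $\{b,c,d\}$ similarly gives $B_c\cup B_d=\Delta$. Thus any two incomparable sets of the family are complementary in $\Delta$. A fifth set would then be comparable with both $B_c$ and $B_d$, and so would equal $\emptyset$ or $\Delta$. This is impossible, and b) follows. Q.E.D.

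Call a chord *pure* if at least one of the two rim paths between its ends has no origin in its interior, or has no destination in its interior. Assume that all chords are pure. In a ring, this assumption is vacuous.

The inner faces form a tree whose edges correspond to the chords. Direct each tree edge away from a side that makes the chord pure, and let $F_0$ be a sink of the tree. Each edge of $F_0$, together with everything on its far side, forms a *pocket*. A rim edge of $F_0$ is a pocket by itself. Apart from its two nodes on $F_0$, every pocket contains no origin or contains no destination.

A chord $h$ *covers* the rim edges on its side away from $F_0$. Its two links inherit the directions clockwise ($+$) and counterclockwise ($-$) from the covered path. For numbers $x_w$, put

$$
X_e^+=\sum_{w:\,e\in A_w}x_w,\qquad X_e^-=\sum_{w:\,e\notin A_w}(r_w-x_w).
$$

Consider the program

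$$
\begin{aligned}
\text{minimize}\quad&\sum_lD_l(f_l)\\
\text{subject to}\quad&f_e^\pm+\sum_{h\text{ covers }e}f_h^\pm=X_e^\pm+t_e\quad\text{for all rim edges }e,\\
&0\le x_w\le r_w,\qquad t_e\ge0,\qquad f_l\ge0.
\end{aligned}\tag{2}
$$

The same variable $t_e$ appears in both equations for $e$.

**Proposition 3:** Suppose that all chords are pure. Every routing gives a solution of (2) with the same loads, which is integer if the routing is. Every integer solution of (2) gives an integer routing with no greater loads.

*Proof:* Take a simple path of an OD pair. Close it by a curve that returns to the origin just outside the rim, in either of the two directions. Both closed curves are simple, so their winding numbers about a point of $F_0$ lie in $\{-1,0,1\}$. These numbers differ by one, so one of them is zero.

Replacing each chord of the path by the rim path it covers does not change the winding numbers. The resulting walk therefore has the same net use of every rim edge as one of the two rim paths of the pair. Its remaining traversals of each edge are equal in number in the two directions. Summing over the paths of a routing defines $x$ and $t$, and proves the first statement.

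Conversely, take an integer solution of (2). Send $x_w$ lightpaths clockwise and $r_w-x_w$ counterclockwise along the rim, and cut them into pieces at the nodes of $F_0$. It suffices to reroute the pieces in each pocket within the loads $f$.

Number the nodes of the pocket $0,\dots,k$ clockwise. By symmetry, assume that none of $1,\dots,k-1$ is a destination. Then every piece ends at $0$ or $k$. By (2), the loads and the pieces have the same net flow across each cut $\{0,\dots,j\}$. Hence they have the same net outflow at every node of the pocket.

For a node set $Y$ of the pocket with $0\notin Y$, let $a(Y)$ count the pieces from $Y$ to $0$, and let $\operatorname{out}(Y)$ be the total load leaving $Y$ within the pocket. We claim that

$$
\operatorname{out}(Y)\ge a(Y).
$$

If $k\notin Y$, no piece ends in $Y$, so even the net outflow is at least $a(Y)$.

If $k\in Y$, add to $Y$ all components of its complement that do not contain $0$. This does not increase $\operatorname{out}(Y)$ or decrease $a(Y)$. Both quantities are additive over the components of $Y$, so only the component containing $k$ remains to be checked. This component and its complement are both connected. By outerplanarity, it has the form $\{j,\dots,k\}$. For this set, the claim follows from the counterclockwise equation of (2) on the edge between $j-1$ and $j$.

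By the max-flow min-cut theorem, the pieces ending at $0$ have an integer routing within the loads. Subtract it. The remaining loads are nonnegative integers with the same net outflows as the pieces ending at $k$, so flow decomposition routes those pieces as well. (This last step is Nash-Williams' device for two commodities in Eulerian digraphs; see [13].) Q.E.D.

The next proposition contains Proposition 3 of [1]. Its uncrossing step and the equation in part b) come from [2], [3], and for a ring, part b) is an adaptation of [2] to convex costs.

**Proposition 4:** Consider a pattern in a 2-connected outerplanar network whose chords are all pure. In particular, this may be any pattern in a ring.

a) The pattern is integral if and only if it has no rotating triple.

b) For every integer $s$, program (2) with the added equation $\sum_wx_w=s$ is infeasible or has an integer optimal solution. If $s^*$ is the value of $\sum_wx_w$ at an optimal solution of (2), then the optimal cost of (1) is the smaller of the optimal costs for $s=\lfloor s^*\rfloor$ and $s=\lceil s^*\rceil$.

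*Proof:* Necessity in a) is shown in Example 1 below. For sufficiency, Proposition 3 shows that it is enough to find an integer optimum of (2). We treat this case and the first statement of b) together, imposing the added equation only in b).

Among the optimal solutions, consider those minimizing $\sum_w|A_w|x_w$. Among these, choose one for which the set

$$
U=\{w:0<x_w<r_w\}
$$

is smallest. Suppose that $i,j\in U$ and $A_i\subsetneq A_j$. Increase $x_i$ by a small $\delta$, decrease $x_j$ by $\delta$, and increase $t_e$ by $\delta$ on $A_j\setminus A_i$. The loads and $\sum_wx_w$ are unchanged, while $\sum_w|A_w|x_w$ decreases. This contradiction shows that the arcs of $U$ are pairwise incomparable.

Keep $x_w$ fixed at its integer value for $w\notin U$. Write $\doteq$ for an identity in the remaining variables that holds up to an integer constant. We will order $U$ as $w_1,\dots,w_m$ and introduce numbers $y_k$ with $x_{w_k}=y_k-y_{k-1}$. We claim that this can be done so that every pocket has a sign $\epsilon\in\{1,-1\}$ and indices $a^+,a^-$, and each of its rim edges has an index $k(e)$, with

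$$
X_e^\pm\doteq\epsilon\,(y_{k(e)}-y_{a^\pm}).\tag{3}
$$

If $U$ is empty, take all indices to be zero. Otherwise, we distinguish the two cases.

*Case a).* Alternative b) of Proposition 2 cannot occur. If it did, we could raise $x_a,x_b$ and lower $x_c,x_d$ at equal rates until $U$ shrinks, without changing any $X_e^\pm$ or $\sum_w|A_w|x_w$. So we use the order of alternative a).

Along a pocket, arcs only begin or only end, so the sets $\{w\in U:e\in A_w\}$ form a chain. A nonempty proper prefix is incomparable with a nonempty proper suffix. Hence the sets of one pocket are all prefixes or all suffixes. For prefixes, (3) holds with $\epsilon=1$, $a^+=0$, and $a^-=m$. For suffixes, it holds with $\epsilon=-1$, $a^+=m$, and $a^-=0$.

*Case b).* Unroll the rim periodically onto a line. No copy of an arc of $U$ contains another, so the copies can be indexed by the integers with both endpoints increasing. Use this order, and extend $y$ by $y_{k+m}=y_k+s'$, where $s'=\sum_{w\in U}x_w$ is a fixed integer.

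Let $j(e)$ be the last index of a copy that starts at or before $e$, and let $i(e)$ be the last index of a copy that ends before $e$. Since $s$ is fixed,

$$
X_e^-\doteq X_e^+\doteq y_{j(e)}-y_{i(e)}.
$$

Along a pocket, either $i(e)$ or $j(e)$ is constant. This proves (3).

Now define, in each pocket,

$$
\eta_e=y_{k(e)}+\epsilon t_e,\qquad
\lambda_h^\pm=y_{a^\pm}+\epsilon\sum_{h'}f_{h'}^\pm ,
$$

where $h'$ ranges over $h$ and the chords that cover everything covered by $h$. The covered paths are nested or edge-disjoint. Let $h(e)$ be the chord covering $e$ that covers the fewest edges, and let $\bar h$ be the next chord enclosing $h$. If such a chord does not exist, read $y_{a^\pm}$ for the corresponding $\lambda^\pm$. Then

$$
t_e=\epsilon(\eta_e-y_{k(e)}),\qquad
f_h^\pm=\epsilon(\lambda_h^\pm-\lambda_{\bar h}^\pm),\qquad
f_e^\pm\doteq\epsilon(\eta_e-\lambda_{h(e)}^\pm).
$$

Thus every remaining variable of (2) is an integer constant plus a difference of two of the numbers $y,\eta,\lambda$. These expressions satisfy the equations of (2) identically.

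Choose $\theta$ uniformly in $[0,1)$, and replace each of these numbers $z$ by $\lfloor z+\theta\rfloor$. Every variable becomes its floor or its ceiling, and its expectation equals its old value. All bounds and capacities are integers, so they remain satisfied. In case b), the relation $y_{k+m}=y_k+s'$ is preserved as well. Since each $D_l$ is linear between consecutive integers, the expected cost is the optimal cost. Hence some outcome is an integer optimal solution.

Finally, the optimal cost with the added equation is a convex function of the real parameter $s$, minimized at $s^*$. Its minimum over the integers is therefore attained at $\lfloor s^*\rfloor$ or $\lceil s^*\rceil$. By what we have just proved and Proposition 3, this minimum is the optimal cost of (1), with infinite cost meaning infeasibility. Q.E.D.

**Example 1:** In a triangle with nodes $x,y,z$, request one lightpath for each of $(x,y)$, $(y,z)$, and $(z,x)$. Give every link capacity 1. The three direct links cost 1 per unit, and the opposite links are free. Splitting each request equally between its two paths is feasible and costs $3/2$. Any two indirect paths share a link, so every integer routing costs at least 2. Contracting the three segments of a rotating triple yields this example.

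**Proposition 5:** Consider a 2-connected series-parallel network in which one cycle contains $S\cup T$ and two nodes separate $S$ from $T$. Then the placement is integral.

*Proof:* By Proposition 1, we may assume $|S|,|T|\ge3$.

Each component outside the cycle has exactly two neighbors on it, since three neighbors would give a $K_4$ minor. By [10], the component can be reduced to an edge between these neighbors. Suppressing a transit node adds two costs in each direction. Merging parallel edges merges the sorted lists of slopes in each direction. Both operations preserve the form of the costs and the optimal values of (1) and its relaxation.

The reduced network is outerplanar, since crossing chords would give a $K_4$ minor. It still has no three disjoint $S$–$T$ paths, so by Menger's theorem two nodes $p,q$ separate $S$ from $T$.

Some origin and some destination lie outside $\{p,q\}$. Hence the interiors of the two rim paths between $p$ and $q$ are nonadjacent, one contains no destination, and the other contains no origin. Every chord is therefore pure. There is no rotating triple, because each of its three segments would contain an $S$–$T$ path. Proposition 4 now applies. Q.E.D.

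*Rings Without Wavelength Conversion:* Suppose that there are $K$ wavelengths and that $c_l\le K$ for all links. Without conversion, $\xi_\pi$ is replaced by a sum of zero-one variables $\xi_\pi^1,\dots,\xi_\pi^K$, and each wavelength may be used at most once on each link [1]. The relaxation has the same optimal value as that of (1), because a fractional routing can be spread equally over the wavelengths.

We use the following theorem of Berge [14]. Suppose that a zero-one matrix has at most $K$ ones in each row, and has no square submatrix of odd order with exactly two ones in every row and column. Then its columns can be colored with $K$ colors so that the ones in each row have distinct colors.

**Proposition 6:** In a ring without wavelength conversion, the relaxation has an integer optimal solution for every feasible instance with pattern $W$ if and only if $W$ has no rotating triple.

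*Proof:* Necessity follows from Example 1. For sufficiency, take the integer optimal routing given by Proposition 4. Form the incidence matrix whose rows are the clockwise links and whose columns are the clockwise lightpaths.

If Berge's condition fails, this matrix contains the incidence matrix of an odd cycle. The columns of that submatrix are pairwise incomparable, so they belong to an odd number of OD pairs with pairwise incomparable arcs. By Proposition 2, they can be ordered so that the ones in every row are consecutive. This is impossible for the incidence matrix of a cycle.

Thus $K$ wavelengths suffice for the clockwise lightpaths. The same argument applies counterclockwise, because complementation exchanges prefixes and suffixes. The routing therefore has a wavelength assignment without conversion, at the same cost. Q.E.D.

Propositions 4 and 6 cover ring patterns that are far from separated. For example, there is no rotating triple when all traffic starts or ends at one hub, although every node may then both send and receive.

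## IV. GENERAL NETWORK TOPOLOGIES

We now show that the conditions of Section III are necessary. We need three more placements that are not integral. All requests below have one unit of traffic.

**Example 2:** Take $K_4$ on nodes $x,y,u,v$ and delete the edge $xy$. Let $x,y,u$ be origins and $x,y,v$ destinations. Request $(x,y)$, $(u,v)$, and $(y,x)$. At $y$, allow only the links $u\to y$ and $y\to v$, with capacity 1 and no cost. The first and third requests fill these links. What remains is the triangle with requests $(x,u)$, $(u,v)$, and $(v,x)$, to which we give the costs and capacities of Example 1.

In the next two examples, two paths are listed for each request. Links on the listed paths have capacity 1, and all other links have capacity zero. The starred link costs 1 per unit, and the others are free. In both examples, splitting every request equally is feasible and costs $1/2$. It therefore suffices to rule out an integer routing of cost zero.

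**Example 3:** Take $K_{2,3}$ with sides $\{p,q\}$ and $\{a,b,t\}$. Let $a,b,q$ be origins and $p,q,t$ destinations.

| Request | First path | Second path |
|---|---|---|
| $(a,q)$ | $(a,q)^*$ | $(a,p,t,q)$ |
| $(q,p)$ | $(q,a,p)$ | $(q,t,p)$ |
| $(b,t)$ | $(b,p,t)$ | $(b,q,t)$ |

At cost zero, the first request must use $(a,p,t,q)$. The second must then use $(q,t,p)$. Both links into $t$ are now full, so the third request is blocked.

**Example 4:** Take $K_4$ with origins $a,c$ and destinations $b,d$.

| Request | First path | Second path |
|---|---|---|
| $(a,d)$ | $(a,d)^*$ | $(a,b,c,d)$ |
| $(c,b)$ | $(c,a,b)$ | $(c,d,b)$ |

At cost zero, the first request must use $(a,b,c,d)$, which leaves no free path for the second.

**Proposition 7:** Consider an integral placement in any 2-connected network, with $|S|,|T|\ge3$. Then the following hold.

a) Two nodes separate $S$ from $T$.

b) One cycle contains $S\cup T$.

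c) If there are no transit nodes, the network is outerplanar.

*Proof:* None of Examples 1–4 occurs as a minor, even after exchanging origins and destinations.

a) Otherwise, Menger's theorem gives three disjoint $S$–$T$ paths. Extend them to a partition of $V$ into three connected sets, each meeting both $S$ and $T$. By Example 1, the sets of such a partition are never pairwise adjacent. Choose such a partition $X,M,Y$, with $X$ and $Y$ nonadjacent, so that $M$ is as small as possible. Fix an origin $s$ and a destination $t$ in $M$. Call a node of $M$ an *attachment* if it has a neighbor in $X\cup Y$.

We claim that every attachment $v$ lies on every $s$–$t$ path in $M$. Suppose not, and let $v$ have a neighbor in $X$, say. Then $s$ and $t$ lie in one component $M'$ of $M-v$. The set $N=M\setminus M'$ is connected and is adjacent to both $M'$ and $X$.

If $N$ is not adjacent to $Y$, moving it into $X$ contradicts the choice of $M$. So $N$ is adjacent to $Y$ as well. Since $v$ is not a cut node, $M'$ is adjacent to one of $X$ and $Y$. Moving $N$ into the other makes the three sets pairwise adjacent. This contradiction proves the claim.

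Fix an $s$–$t$ path $P$ in $M$. By the claim, $P$ contains all attachments. Moreover, any path in $M$ between two attachments passes through every attachment that lies between them on $P$.

By 2-connectivity, $X$ and $Y$ each have at least two attachments. Consider the two subpaths of $P$ spanned by their attachments. If these shared no edge, the last node of the earlier subpath would separate $X$ from $Y$. So they share an edge. Deleting it divides $P$ into two adjacent connected sets, one containing $s$ and the other $t$, each adjacent to both $X$ and $Y$. This is Example 2, a contradiction.

b) Let $\{p,q\}$ separate $S$ from $T$. Let $G_S$ be induced by $p,q$ and the components of $G-\{p,q\}$ that contain origins. Define $G_T$ similarly for destinations. Each has a node other than $p$ and $q$, and they share only $p$ and $q$. Each is 2-connected once the edge $pq$ is added.

By the $st$-numbering theorem [15], the nodes of $G_T$ can be ordered from $p$ to $q$ so that every other node has both an earlier and a later neighbor. Choose three destinations, and let $t$ be the middle one. Contract the nodes before $t$ into $p$, and those after $t$ into $q$. In this minor, $G_T$ has become a path $(p,t,q)$ of three destinations.

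Let $P$ be a $p$–$q$ path in $G_S$ containing as many origins as possible. Suppose that an origin $b$ lies outside $P$. By 2-connectivity, there is a path $R$ through $b$ in $G_S$ that meets $P$ only at its two distinct ends $u,v$, where $u$ precedes $v$. By the choice of $P$, there is an origin $a$ strictly between $u$ and $v$ on $P$. We now have three internally disjoint $u$–$v$ paths, through $a$, $b$, and $t$.

Suppose first that $P\cup R$ contains a third origin. Contract the part of $P$ from $p$ to $u$, and the part from $v$ to $q$, to form two poles. Either a pole contains an origin, or one of the paths through $a$ and $b$ has two origins in its interior. In the latter case, contract one of these two into a pole. In both cases, we obtain Example 3.

Otherwise, a third origin $z$ lies outside $P\cup R$. It has two paths to $P\cup R$ in $G_S$ that share only $z$. If one of them ends outside $\{a,b\}$, contracting it returns us to the preceding case. If they end at $a$ and $b$, follow $P$ to $a$, pass through $z$ to $b$, follow $R$ to $v$, and continue along $P$. This $p$–$q$ path has at least three origins, whereas $P$ has only one, a contradiction.

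Thus $P$ contains $S$. By symmetry, a $p$–$q$ path $Q$ in the original $G_T$ contains $T$. Their union is the required cycle.

c) If there are no transit nodes, the cycle $P\cup Q$ contains every node. Each chord has both ends on $P$ or both ends on $Q$. If two chords cross, we may therefore assume that they are $u_1v_1$ and $u_2v_2$, with $u_1,u_2,v_1,v_2$ in this order on $P$. The nodes $u_2$ and $v_1$ are interior to $P$, so they are origins.

Cut the cycle into four segments, one containing each of these four nodes. Place the cut between $v_2$ and $u_1$ on $Q$, with a destination on each side. The four segments form Example 4, a contradiction. Hence no two chords cross. Q.E.D.

We can now state the main result.

**Proposition 8:** Suppose that a network has no transit nodes or is series-parallel. Then its placement is integral if and only if every block, with its own origins and destinations, satisfies one of the following conditions.

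a) It has at most one origin or at most one destination.

b) It is series-parallel and has exactly two origins or exactly two destinations.

c) It is series-parallel, one cycle contains all its origins and destinations, and two nodes separate its origins from its destinations.

These conditions are sufficient in every network.

*Proof:* Sufficiency follows from Propositions 1 and 5 and the decomposition into blocks.

For necessity, consider a block of an integral placement. It also has no transit nodes or is series-parallel. A bridge satisfies a) or b), so assume that the block is 2-connected and does not satisfy a). If it has at least three origins and at least three destinations, Proposition 7 gives c).

By symmetry, it remains to consider a block with exactly two origins. If it is series-parallel, b) holds. Otherwise, it has no transit nodes and contains a subdivision of $K_4$. By 2-connectivity, there are two disjoint paths, possibly trivial, from the origins to the subdivision. Their ends are distinct, so we can divide the subdivision into four branch sets with these ends in different sets. Add the two paths to those sets. The other two branch sets contain no origin, so their nodes are destinations. This is Example 4, a contradiction. Q.E.D.

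Two consequences follow, and both allow transit nodes. A placement in an outerplanar network is integral if and only if no block has three disjoint paths from its origins to its destinations. In particular, it is integral whenever two nodes separate $S$ from $T$. In a 3-connected network, Proposition 7 shows that no placement with at least three origins and at least three destinations is integral.

## V. CONCLUSION AND OPEN QUESTIONS

Under full wavelength conversion, the ring theorem of Ozdaglar and Bertsekas holds in every outerplanar network where two nodes separate the origins from the destinations. Among 2-connected networks with no transit nodes, at least three origins, and at least three destinations, the same guarantee holds nowhere else. In rings, the absence of a rotating triple is the exact condition on a pattern, with or without conversion. Our negative results concern guarantees over all traffic and costs, and are consistent with the frequent integrality observed in the experiments of [1].

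We have not classified networks that have both transit nodes and a $K_4$ minor. Parts a) and b) of Proposition 7 still apply to them, but further integral placements exist. For instance, in a separated ring, an edge joining the origin segment to the destination segment may be replaced by any mesh of transit nodes. Traffic crosses this mesh in one direction only, so it acts as a single link. Completing the classification for such networks remains open, as does the characterization without wavelength conversion beyond rings.
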